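# Constellations: Approximate Euclidean Threshold Graphs as Blow-Ups of Sparse Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering and graph learning often start from a similarity graph that is far too dense to write down. Two-hop spanners avoid this cost, but they do not preserve degrees, cut weights, or sums over neighborhoods. We present *Constellations*, which represents an approximate similarity graph without loss as a *blow-up*: a sparse graph whose vertices are replaced by groups of twins.

For every $n$-point Euclidean set, radius $r$, and $c\ge2$, we prove that a blow-up of a graph with $O(n^{1+O(1/c^2)})$ edges contains all pairs at distance at most $r$ and no pair at distance greater than $cr$. Classical partitions give $n^{1+O(1/c)}$ edges. Our groups are the buckets of a single data-oblivious hash table, and the order $1/c^2$ is optimal for data-oblivious partitions. For $c$ above an absolute constant, we construct such a representation in expected time and size $n^{1+O(\log c/c^2)+o(1)}$, after nearly-linear preprocessing.

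A blow-up computes exact neighborhood sums in three hops. We show that two hops with bounded weights require $n^{1+\Omega(1/(c\log c))}$ edges in the worst case, so the third hop is essential.

## 1 Introduction

Many methods for analyzing unlabeled data begin by joining every pair of points within a distance $r$. On large datasets this threshold graph is too large to build. The Stars framework of Carey et al. [6] builds a *two-hop spanner* instead, in which near points have a common neighbor and all edges have length at most $cr$. For Euclidean data, locality sensitive hashing (LSH) gives two-hop spanners with $n^{1+O(1/c^2)}$ edges, and the order of this exponent is optimal [11, 15].

Reachability suffices for single-linkage clustering, but many other tasks need to count. Average linkage counts the edges between two clusters, and label propagation and graph neural networks add values over neighborhoods. In a two-hop spanner, one pair may be joined through a single leader and another through thousands. Summing along its paths therefore does not compute neighborhood sums in a threshold graph.

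In this work we show that the threshold graph itself can be kept, with the usual freedom for pairs at distances between $r$ and $cr$. We partition the points into cells and build a graph $Q$ on the cells. Two points are adjacent if their cells are equal or adjacent in $Q$. One may picture disjoint stars whose centers are joined by $Q$, and we call the method *Constellations*. Degrees, neighborhood sums, and average-linkage values can all be read exactly from $Q$.

The question is how sparse $Q$ can be. In general metrics the answer is $n^{1+\Theta(1/c)}$, by ball growing and high-girth examples [3, 22]. The known Euclidean approach bounds the number of cells that meet each ball of radius $r$, and it also gives the exponent $1/c$ [7, 8].

In Section 3.1 we prove that **one hash table leaves only $O(n^{1+O(1/c^2)})$ adjacent pairs of cells** in expectation, on every Euclidean dataset (Theorem 3.2). A single ball may meet many cells, but only if it contains many points, and those points share the cost. In particular, $Q$ has linear size for $c=O(\sqrt{\log n})$. In Section 3.2 we construct a slightly larger $Q$ without listing the near pairs (Theorem 3.4). Section 4 gives two lower bounds. The following table compares the results for large fixed $c$.

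| Representation | Exact neighborhood sums | Size $n^{1+\rho}$, with $\rho=$ |
|---|---|---|
| Two-hop spanner [6, 11, 15] | no | $\Theta(1/c^2)$ |
| Consistent hashing [7, 8] | yes | $O(1/c)$ |
| Any two-hop network with bounded weights (Theorem 4.2) | yes | $\Omega(1/(c\log c))$ |
| Constellations (Theorem 3.2) | yes | $O(1/c^2)$ |
| Constellations, fast construction (Theorem 3.4) | yes | $O(\log c/c^2)+o(1)$ |

The results are asymptotic. The constants in the exponents are large and unoptimized, and we make no empirical claims.

### 1.1 Related Work

**High-Dimensional Spanners.** Har-Peled, Indyk and Sidiropoulos [11] introduced LSH-based two-hop spanners, and Stars [6] deployed them at scale. Andoni and Zhang [2] studied stretch close to one using Steiner vertices. The closest precedent for our construction is due to Krauthgamer and Petruschka [15]. They obtain a nearly-linear three-hop spanner of the full Hamming cube by partitioning it with Hamming codes and joining the centers of nearby cells. Their argument is specific to the cube.

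**Sparse Partitions and Aggregation.** Partitions with few adjacent pairs of clusters go back to Awerbuch [3] and to Peleg and Schäffer [22]. Sparse partitions, also called consistent hashing, require every small ball to meet few cells [12, 9, 7]. For partitions of $\mathbb R^d$ this number is at least $2^{\Omega(d/c)}$ [9]. Czumaj et al. [8] use these partitions for *geometric aggregation*, which evaluates a statistic exactly on an approximate ball around each point, in total space $n^{1+O(1/c)}$. To our knowledge, this is the best published exponent for large $c$. Kalavas and Psarros [13] study online counting with approximation close to one.

**Hashing by Poisson Races.** Our hash function is the Poisson functional representation of Li and El Gamal [17], applied to Gaussians. It is a continuous version of MinHash for probability distributions [18], with an LSH exponent of the same order as that of [1]. Lemma 3.1 is a form of the Poisson matching lemma of Li and Anantharam [16]. Ranking the likely buckets of a neighbor is the idea behind entropy-based search [21]. Our algorithm uses hash prefixes, as in [4], and random leaders, as in [6].

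## 2 Preliminaries

Let $P\subset\mathbb R^d$ have $n\ge2$ points, and let $|\cdot|$ denote the Euclidean norm. Running times are for a real RAM that can sample Gaussian and exponential variables.

**Approximate Threshold Graphs.** We consider ordinary, unweighted graphs on $P$.

**Definition 2.1.** An *$(r,cr)$-threshold graph* contains every pair at distance at most $r$ and no pair at distance greater than $cr$.

A similarity $\mu$ is *LSHable* if some random function $f$ satisfies $\Pr[f(x)=f(y)]=\mu(x,y)$ for all $x,y$. Jaccard similarity is an example [5]. For such $\mu$ we apply Definition 2.1 to the distance $1-\mu$.

**Blow-Ups.** We represent graphs as follows.

**Definition 2.2.** Let $Q$ be a graph on the cells of a partition of $P$. Its *blow-up* joins two distinct points if their cells are equal or adjacent in $Q$. We call $Q$ the *quotient*.

Downstream computations can be carried out on the quotient.

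**Proposition 2.3.** Let $G$ be the blow-up of $Q$.

1. Given a value in a commutative semigroup at each point, the sums over all closed neighborhoods of $G$ can be computed with $O(n+|E(Q)|)$ operations.
2. Average-linkage clustering on $G$, with suitable tie-breaking, first merges each cell. It then coincides with average linkage on $Q$, where a cell $C$ has size $|C|$ and an edge $CC'$ has weight $|C||C'|$.

## 3 Graph Building via Blow-Ups

Section 3.1 shows that a sparse quotient exists, and Section 3.2 finds one quickly. The proofs are in Appendix B.

### 3.1 Blow-Ups via a Single Hash Table

**The Gaussian Race.** Fix $\lambda>0$. Let $T_1<T_2<\cdots$ be the arrival times of a unit-rate Poisson process, and let $g_1,g_2,\dots$ be independent standard Gaussian vectors. Put
$$L_x(g)=\exp\big(\sqrt\lambda\langle g,x\rangle-\lambda|x|^2/2\big).$$
The *score* of index $i$ at $x$ is $T_i/L_x(g_i)$, and $h(x)$ is the index of least score. We write $\operatorname{rank}_v(i)$ for the position of $i$ when the indices are sorted by increasing score at $v$.

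**Lemma 3.1.** Let $u=\lambda|x-v|^2$. Then
$$\tfrac12e^{-u}\le\Pr[h(x)=h(v)]\le e^{-u/8}.$$
Moreover, for every integer $q\ge1$,
$$\mathbb E\big[\operatorname{rank}_v(h(x))^q\big]\le q!\,2^q e^{q(q+1)u/2}.$$

> **Constellations 1: Contracting a Hash Table**
>
> **Input:** Point set $P$, radius $r$, parameter $\lambda$.
>
> 1. Draw one Gaussian race $h$. Its nonempty buckets are the cells.
> 2. Join two distinct cells in $Q$ if they contain points at distance at most $r$ from each other.

**Theorem 3.2.** For every $P$, $r$ and $\lambda$, Constellations 1 satisfies
$$\mathbb E|E(Q)|\le 6n\,e^{6\lambda r^2}.$$
If $c>1$ and $\lambda=96\ln n/((c-1)r)^2$, then the blow-up of $Q$ is an $(r,cr)$-threshold graph with probability at least $1-1/(2n)$. Consequently, some $(r,cr)$-threshold graph has a quotient with at most $12n^{1+576/(c-1)^2}$ edges.

The proof removes one neighborhood of maximum size at a time. Removing $s$ points deletes at most $s^2$ edges. Their endpoints mostly land in about $\sqrt s$ cells, and these cells form only about $s$ pairs.

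**Corollary 3.3.** For $c\ge6$, there is an $(r,cr)$-threshold graph whose quotient has

1. $O(n^{1+O(1/c^2)})$ edges for angular distance;
2. $O(n^{1+O(1/c^p)})$ edges for $\ell_p$ with $1\le p\le2$;
3. $O(n^{1+O(1/c)})$ edges for any LSHable similarity;
4. $O(n\cdot2^{O(d/c^2)})$ edges for Euclidean distance in $\mathbb R^d$.

### 3.2 Blow-Ups via Hash Prefixes

Step 2 of Constellations 1 takes quadratic time if done directly. To avoid it, we cover the near pairs by stars that contain many points relative to their radius. Such a star meets so few cells that we can afford to join all of them to one another.

We find these stars by lengthening a hash prefix. If one more hash does not shrink a bucket much, then most of the surviving points are close together. Otherwise, the logarithm of the bucket size drops by a constant factor. After $O(\log c)$ such drops, the bucket is small enough to handle.

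We first map the data to a unit sphere so that near pairs have squared distance at most $\varepsilon\le10^{-4}$ and far pairs have distance greater than $1/2$. For Euclidean data, $\varepsilon=2/c^2$ (Appendix B.4). Set
$$\tau=\lceil\sqrt{\ln n}\rceil,\qquad \lambda=1536\ln n,\qquad \eta=\lambda\varepsilon+\tau,\qquad K=\Big\lceil600\ln\frac{\ln n}{\eta}\Big\rceil.$$
Let $\mathcal H$ be the concatenation of $\tau$ independent Gaussian races, each with parameter $\lambda/\tau$. This splitting makes the hashes fast to evaluate.

> **Constellations 2: Constructing the Quotient**
>
> **Input:** A multiset $P$ of unit vectors, parameter $\varepsilon$.
>
> Draw $h_0\sim\mathcal H$. Its nonempty buckets are the cells.
>
> **Repeat** $R=\lceil12e^{K\eta}\ln n\rceil$ times:
>
> 1. Draw independent $h_1,\dots,h_K\sim\mathcal H$.
> 2. For each $1\le k\le K$ and each bucket $B$ of $(h_1,\dots,h_k)$:
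>    - Choose a uniformly random leader $z\in B$.
>    - Let $W_B=\{p\in B:\lambda|p-z|^2\le\frac1{36}\ln|B|+51\eta\}$.
>    - Add to $Q$ all pairs of distinct cells that meet $W_B$.

**Theorem 3.4.** There is an absolute constant $c_0$ such that the following holds for $c\ge c_0$. Given $P\subset\mathbb R^d$ and $r$, Constellations 2 (after the embedding) outputs a partition and a quotient whose blow-up is an $(r,cr)$-threshold graph with probability $1-O(1/n)$. The embedding takes time $O(nd\log n)$. The expected size of $Q$ and the expected remaining time are
$$n^{1+O(\log c/c^2)+o(1)}.$$
For an LSHable similarity and $cr<1$, the same holds with the bound $n^{1+O(\log c/c)+o(1)}$. The embedding then uses $\tilde O(n/(cr))$ hash evaluations and other operations.

The nearest neighbor theorem of [6] finds $(1-\delta)k$ approximate neighbors for a given $k$, at a cost proportional to $1/\delta$. Exact degrees handle all $k$ at once, with no slack in the count.

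**Corollary 3.5.** Let $c\ge c_0$, and suppose that all distances in $P\subset\mathbb R^d$ lie in $[1,\Delta]$ with $\Delta=n^{O(1)}$. After $O(\log n)$ runs of Theorem 3.4, the following holds with probability $1-O(\log n/n)$. For every $p$ and $k<n$, we can identify in $O(\log n)$ time one of the constructed graphs in which $p$ has at least $k$ neighbors, all within $2c$ times the distance to its $k$-th nearest neighbor.

## 4 Lower Bounds

**Data-Oblivious Partitions.** The order of the exponent in Theorem 3.2 cannot be improved by any hash function drawn independently of the data.

**Theorem 4.1.** Fix $c\ge2$. For large $n$ there are a radius $r$ and a random set of at most $n$ points in $\{0,1\}^d\subset\mathbb R^d$, with $d=O(c^2\log n)$, that have the following property. For every partition of the cube chosen independently of the points, with probability $1-o(1)$ at least one of the following holds:

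- some cell contains two data points at distance greater than $cr$;
- pairs at distance at most $r$ join $\Omega(n^{1+1/(32c^2)})$ distinct pairs of cells.

**Exact Sums in Two Hops.** In a *two-hop network*, each hub $j$ collects a weighted sum of the values at the points and sends multiples of it back. The network computes the matrix $A=\sum_j a_jb_j^{\top}$, where we require $a_j,b_j\in[-1,1]^P$. Its *size* is the total number of nonzero weights. The hubs and weights may depend on the data, and cancellation is allowed. A direct edge is a hub with two nonzero weights.

**Theorem 4.2.** Let $c,d\ge1$ be integers, $q=32c$ and $n=q^d$. There are an $n$-point set in $\mathbb R^{2d}$ and a radius $r$ with the following property. Every two-hop network satisfying
$$A(x,y)=1\ \text{ if }|x-y|\le r,\qquad A(x,y)=0\ \text{ if }|x-y|>cr$$
has size at least $n^{1+1/(50q\ln q)}-n$.

By Theorem 3.2, a three-hop network with unit weights computes such a matrix with size $O(n^{1+O(1/c^2)})$. The third hop thus improves the exponent almost quadratically.

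We do not know whether the factor $\log c$ in Theorem 3.4 is necessary, or whether data-dependent partitions can beat the exponent $1/c^2$.

# Appendix

## A Aggregation and Average-Linkage Clustering

**Proof of Proposition 2.3.** The closed neighborhood of a point is the disjoint union of its own cell and the adjacent cells. Sum the values within each cell, add these totals over each closed neighborhood of $Q$, and return the results to the points. This proves part 1.

The linkage of disjoint clusters $X,Y$ is $e_G(X,Y)/(|X||Y|)\le1$. It equals $1$ when both lie in the same cell, so merging within cells first is a valid execution. Afterwards all clusters are unions of cells, and $e_G(X,Y)$ is the sum of $|C||C'|$ over the edges $CC'$ of $Q$ between $X$ and $Y$. ∎

## B Proofs Omitted from Section 3

### B.1 Proof of Lemma 3.1

Let $\gamma$ be the standard Gaussian measure. Then $\gamma_x=L_x\gamma$ is the Gaussian measure with mean $\sqrt\lambda x$ and identity covariance. The pairs $(g_i,T_i)$ form a Poisson process of intensity $\gamma\otimes dt$. By the mapping theorem [14], the pairs $(g_i,T_i/L_x(g_i))$ form a Poisson process of intensity $\gamma_x\otimes ds$.

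It follows that the winning score $S$ at $x$ is exponential with mean one, and the winning vector $g$ has law $\gamma_x$ and is independent of $S$. Given $S$ and $g$, the other pairs form a Poisson process whose intensity is a restriction of $\gamma\otimes dt$.

The winner's score at $v$ is $S\Lambda$, where $\Lambda=L_x(g)/L_v(g)$. The variable $\ln\Lambda$ is normal with mean $u/2$ and variance $u$, so
$$\mathbb E\Lambda^q=e^{q(q+1)u/2}.$$
Given $S$ and $g$, the number of indices that beat the winner at $v$ is Poisson with mean at most $S\Lambda\int L_v\,d\gamma=S\Lambda$. Now average over $S$. Given $g$, the rank is stochastically dominated by a geometric variable $Y\in\{1,2,\dots\}$ with success probability $1/(1+\Lambda)$. We have
$$\mathbb E[Y^q\mid g]\le\mathbb E[Y(Y+1)\cdots(Y+q-1)\mid g]=q!(1+\Lambda)^q\le q!\,2^{q-1}(1+\Lambda^q).$$
Taking expectations gives the moment bound. By Jensen's inequality, the rank is one with probability at least
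$$\mathbb E\frac1{1+\Lambda}\ge\frac1{1+e^u}\ge\tfrac12e^{-u}.$$

Finally, if $h(x)=h(v)$ then the two winning vectors are equal. They have laws $\gamma_x$ and $\gamma_v$, so this has probability at most
$$\int\min(L_x,L_v)\,d\gamma\le\int\sqrt{L_xL_v}\,d\gamma=e^{-u/8}.\qquad∎$$

### B.2 Proof of Theorem 3.2

Start with the graph of all pairs at distance at most $r$, and repeat the following step until no vertex remains. Choose a vertex $v$ of maximum degree in the remaining graph. Let $N$ be its closed neighborhood, let $F$ be the set of remaining edges with an endpoint in $N$, and delete $N$.

The sets $N$ partition $P$, and the sets $F$ partition the edges. Neither depends on $h$.

Consider one step, and let $s=|N|$. All remaining degrees are below $s$, so $|F|\le s^2$. Every endpoint $x$ of an edge in $F$ is within $2r$ of $v$. With $a=e^{6\lambda r^2}$, Lemma 3.1 gives
$$\mathbb E\big[\operatorname{rank}_v(h(x))^2\big]\le8a^2.$$

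Put $m=2\sqrt{sa}$. Call an edge of $F$ *ordinary* if the hash values of both endpoints have rank at most $m$ at $v$. Ordinary edges produce at most $m^2/2=2sa$ pairs of distinct cells. By Markov's inequality, the expected number of other edges is at most
$$2s^2\cdot\frac{8a^2}{m^2}=4sa.$$
Thus $F$ contributes at most $6sa$ edges to $Q$ in expectation. Summing over the steps gives $6na$.

For the stated $\lambda$, two points at distance greater than $(c-1)r/2$ collide with probability at most $n^{-3}$. Hence all cells have diameter at most $(c-1)r/2$ with probability at least $1-1/(2n)$. In that event, points in equal or adjacent cells are within $cr$. Every pair at distance at most $r$ is present by construction.

Finally, $|E(Q)|\le12na$ with probability at least $1/2$, so both events hold with positive probability. ∎

### B.3 Proof of Corollary 3.3

Angular distance $\theta$ corresponds to chord length $2\sin(\theta/2)$, which is increasing in $\theta$ and lies in $[2\theta/\pi,\theta]$. For $1\le p\le2$, the metric $\|x-y\|_p^{p/2}$ is Euclidean [25]. An LSHable similarity is positive semidefinite with unit diagonal, so $\sqrt{1-\mu}$ is Euclidean. Parts 1–3 follow by applying Theorem 3.2 with the ratios $2c/\pi$, $c^{p/2}$ and $\sqrt c$.

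For part 4, take a maximal subset $P'\subseteq P$ with pairwise distances greater than $r$. By volume, each point of $P'$ has at most $7^d$ points of $P'$ within distance $3r$. Hash $P'$ with $\lambda=144d/((c-5)r)^2$.

Call $x\in P'$ *bad* if $|g_{h(x)}-\sqrt\lambda x|>3\sqrt d$. Since $g_{h(x)}$ has law $\gamma_x$, this has probability at most $e^{-2d}<7^{-d}$. Move each bad point to a cell of its own, and join cells that contain points within $3r$ of each other. By Theorem 3.2, the expected number of edges is at most $n+6ne^{54\lambda r^2}$.

Every cell now has diameter at most $6\sqrt{d/\lambda}$. Add each point of $P$ to the cell of a nearest point of $P'$. Pairs within $r$ are then adjacent in the blow-up, and adjacent points are within $12\sqrt{d/\lambda}+5r=cr$. ∎

### B.4 Proof of Theorem 3.4

We may assume that $n$ is sufficiently large.

**The Embedding.** For Euclidean data we use random Fourier features [23]. Take $m=O(\log n)$ standard Gaussian vectors $w_j$, and set
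$$\phi(x)=m^{-1/2}\big(e^{i\langle w_j,x\rangle/(cr)}\big)_{j\le m}.$$
If $|x-y|\le r$, then $|\phi(x)-\phi(y)|^2\le\frac1m\sum_j\langle w_j,x-y\rangle^2/(cr)^2$. This is at most $\varepsilon=2/c^2$ except with probability $e^{-\Omega(m)}$.

If $|x-y|>cr$, then the squared distance is an average of independent variables in $[0,4]$ with mean at least $2-2e^{-1/2}>0.78$. It exceeds $1/4$ except with probability $e^{-\Omega(m)}$. A union bound covers all pairs.

For an LSHable similarity, put $\ell=\lceil1/(cr)\rceil\le2/(cr)$. Each coordinate of $\phi$ concatenates $\ell$ independent hashes and assigns an independent random value $\pm m^{-1/2}$ to each resulting tuple. Then
$$\mathbb E|\phi(x)-\phi(y)|^2=2(1-\mu(x,y)^\ell).$$
This is at most $4/c$ for near pairs and at least $2(1-1/e)$ for far pairs. With $\varepsilon=8/\min(c,\ln n)$ and $m=O(\log^2n)$, Chernoff bounds give the same two guarantees.

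From now on, $P$ denotes the embedded points. Put $\delta=\eta/\ln n$. Then $1/\sqrt{\ln n}\le\delta\le1/3$ and $K=O(\log\log n)$. By Lemma 3.1, a hash $h\sim\mathcal H$ satisfies
$$\Pr[h(x)=h(y)]\le e^{-\lambda|x-y|^2/8}\ \text{ for all }x,y,\qquad \Pr[h(x)=h(y)]\ge e^{-\eta}\ \text{ if }|x-y|^2\le\varepsilon.\tag{1}$$

**Excluding Far Pairs.** By (1), all cells have diameter at most $1/8$ with probability at least $1-1/(2n)$. Each $W_B$ lies in a ball of squared radius at most $(1/36+51\delta)/1536\le1/64$. Points adjacent in the blow-up are therefore within $1/8+1/4+1/8=1/2$.

**Covering Near Pairs.** Fix $x,y$ with $|x-y|^2\le\varepsilon$.

**Claim B.1.** In each repetition, some $W_B$ contains both $x$ and $y$ with probability at least $e^{-K\eta}/4$.

*Proof.* Condition on the event that $h_k(x)=h_k(y)$ for all $1\le k\le K$. This event has probability at least $e^{-K\eta}$. The hashes remain independent, and by (1) any point $p$ now collides with $x$ under $h_k$ with probability at most $e^{\eta-\lambda|p-x|^2/8}$.

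Let $B_0=P$, and let $B_k$ be the bucket containing $x$ and $y$ at prefix length $k$. Put
$$\theta=1/600,\qquad a_k=\ln|B_k|,\qquad v_k=8(\theta a_{k-1}+3\eta)/\lambda.$$
Call $p\in B_k$ *remote* if $|p-x|^2>v_k$. Given $h_1,\dots,h_{k-1}$, the expected number of remote points in $B_k$ is at most $e^{(1-\theta)a_{k-1}-2\eta}$. By Markov's inequality and a union bound, with probability at least $1-2Ke^{-\eta}\ge1/2$, every $B_k$ has at most
$$\tfrac12e^{(1-\theta)a_{k-1}-\eta}\tag{2}$$
remote points. Suppose this holds.

Some $1\le k\le K$ satisfies
$$a_k\ge(1-\theta)a_{k-1}-\eta.\tag{3}$$
Otherwise $a_K<(1-\theta)^K\ln n-\eta\le0$, which is impossible because $x\in B_K$.

Take the first such $k$. By (2) and (3), at least half the points of $B_k$ are not remote, so its leader $z$ is not remote with probability at least $1/2$. In that case both $x$ and $y$ are within squared distance $2v_k+2\varepsilon$ of $z$. By (3),
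$$\lambda(2v_k+2\varepsilon)\le16\theta a_{k-1}+50\eta\le\tfrac{16}{599}(a_k+\eta)+50\eta\le\tfrac1{36}a_k+51\eta.$$
Hence $x,y\in W_{B_k}$. ∎

By the choice of $R$, all repetitions fail for this pair with probability at most $n^{-3}$. If one succeeds, then the cells of $x$ and $y$ are equal or adjacent. A union bound covers all near pairs.

**Bounding the Number of Edges.** We need one more consequence of Lemma 3.1.

**Claim B.2.** Let $W$ be a fixed set within distance $\sqrt u$ of a point $z$, and let $N$ be the number of values that $h_0\sim\mathcal H$ takes on $W$. Then
$$\mathbb EN^2\le e^{10\tau}|W|^{1/2}e^{18\lambda u}.$$

*Proof.* For $x\in W$, list the ranks at $z$ of the $\tau$ components of $h_0(x)$, and let $\pi(x)$ be their product. Distinct hash values give distinct lists. The number of lists of $\tau$ positive integers with product at most $M$ is at most
$$M^2\Big(\sum_{j\ge1}j^{-2}\Big)^\tau\le2^\tau M^2.$$
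Therefore
$$N^2\le4^\tau\max_{x\in W}\pi(x)^4\le4^\tau\Big(\sum_{x\in W}\pi(x)^8\Big)^{1/2}.$$
Independence and Lemma 3.1 with $q=8$ give $\mathbb E\pi(x)^8\le(8!\,2^8)^\tau e^{36\lambda u}$. The claim follows from Jensen's inequality and $4\sqrt{8!\,2^8}<e^{10}$. ∎

The sets $W_B$ are independent of $h_0$. By Claim B.2, the expected number of pairs written for a bucket $B$ is at most
$$e^{10\tau}|B|^{1/2}\cdot|B|^{1/2}e^{918\eta}\le|B|e^{928\eta}.$$
The buckets at each prefix length partition $P$. Hence the expected total, counting repeated pairs, is at most
$$RKn\,e^{928\eta}=n^{1+O(\delta\log(1/\delta))}=n^{1+O(\varepsilon\log(1/\varepsilon))+o(1)}.\tag{4}$$

**Bounding the Runtime.** Apart from evaluating hashes, the work is within polylogarithmic factors of (4).

Each race has parameter $b=\lambda/\tau=O(\sqrt{\ln n})$. At a unit vector $x$, its winner arrives at time $S\,L_x(g)$, where $S$ is exponential and $\ln L_x(g)$ is normal with mean $b/2$ and variance $b$. Let $M=\lceil\exp((\ln n)^{4/5})\rceil=n^{o(1)}$. Except with probability $n^{-\omega(1)}$, the winner arrives before time $M/2$ and $T_M>M/2$.

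We therefore generate and scan only the first $M$ arrivals of each race. There are $n^{O(1)}$ evaluations, so this implementation agrees with the ideal algorithm except with probability $n^{-\omega(1)}$. Its running time is always polynomial, so the expected bounds are unaffected. Substituting the two values of $\varepsilon$ in (4) completes the proof. ∎

### B.5 Proof of Corollary 3.5

Apply Theorem 3.4 with $r_i=2^i$ for $0\le i\le\lceil\log_2\Delta\rceil$, and compute all degrees by Proposition 2.3. Given $p$ and $k$, choose the least $i$ at which $p$ has degree at least $k$. Such an $i$ exists because the last graph is complete.

Let $D$ be the distance from $p$ to its $k$-th nearest neighbor. Either $i=0$ and $r_i\le D$, or $r_{i-1}<D$ by minimality. In both cases, all neighbors of $p$ at scale $i$ are within $cr_i\le2cD$. ∎

## C Proofs Omitted from Section 4

### C.1 Proof of Theorem 4.1

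We use the noisy cube, as in the LSH lower bound of [20]. Let $\varepsilon=1/(8c^2)$ and $s=\lfloor n^{\varepsilon/4}\rfloor$. Generate $\lfloor n/s\rfloor$ independent groups of $s$ points. Each group has a uniformly random center, and each of its points is obtained by flipping every coordinate of the center independently with probability $\varepsilon$.

Set $r^2=3\varepsilon d$, so that $(cr)^2=3d/8$. Take $d$ to be a large enough multiple of $c^2\ln n$. By Chernoff bounds, with probability $1-o(1)$ the points are distinct, points in the same group are within $r$, and points in different groups are farther apart than $cr$.

Fix a partition of the cube. Call a cell *heavy* if its uniform measure exceeds $n^{-1/2}$, and *light* otherwise. Two points in the same group are uniform and $\alpha$-correlated, with $\alpha=(1-2\varepsilon)^2$. The small-set expansion theorem [19] states that both lie in a given set of measure $\nu$ with probability at most $\nu^{2/(1+\alpha)}$, which is at most $\nu^{1+\varepsilon}$. Summing over light cells, the two points share a light cell with probability at most $n^{-\varepsilon/2}$.

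A group therefore has two points in a common light cell with probability at most $\binom s2n^{-\varepsilon/2}\le1/2$. By independence, with probability $1-o(1)$ at least a third of the groups have no such pair.

Suppose that these events hold and that no cell contains two data points farther apart than $cr$. Then each cell meets at most one group, so at most $\sqrt n$ groups meet heavy cells. It follows that $\Omega(n/s)$ groups each occupy $s$ distinct cells, used by no other group. They contribute $\Omega(ns)=\Omega(n^{1+1/(32c^2)})$ distinct pairs of cells. ∎

### C.2 Proof of Theorem 4.2

We average the network over translations to obtain a function of one variable, in the spirit of Razborov's method [24]. This function is almost one on one interval and almost zero on another. The following lemma shows that it must then be very large somewhere in a half-plane.

**Lemma C.1.** Let $f$ be holomorphic on $\operatorname{Re}z>0$ with $|f|\le M$. Suppose that $|f|\le M\sigma$ on $(0,a]$, where $0<\sigma<1$. Then $|f(t)|\le M\sigma^{2a/(\pi t)}$ for all real $t>a$.

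*Proof.* The two-constants theorem [10] gives $|f(t)|\le M\sigma^\omega$, where $\omega$ is the harmonic measure of the slit $(0,a]$, seen from $t$ in the slit half-plane. The conformal map $z\mapsto\sqrt{z^2-a^2}$ sends this domain to the right half-plane, and sends the two sides of the slit to the segment between $-ia$ and $ia$. Hence
$$\omega=\frac2\pi\arctan\frac a{\sqrt{t^2-a^2}}=\frac2\pi\arcsin\frac at\ge\frac{2a}{\pi t}.\qquad∎$$

**The Point Set.** Let $P\subset\mathbb C^d$ consist of all vectors whose coordinates are $q$-th roots of unity, and let $r=9\sqrt d/q$. Then $cr=9\sqrt d/32$. Consider a network of size $S$ satisfying the hypothesis, and put $W=S/(2n)$.

Extend $a_j$ and $b_j$ to the torus $(\mathbb R/2\pi\mathbb Z)^d$ by rounding each angle to the nearest multiple of $2\pi/q$. For $\Theta$ uniform on the torus, define
$$k(\zeta)=\mathbb E\sum_ja_j(\Theta)b_j(\Theta+\zeta).$$
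By Parseval's identity,
$$k(\zeta)=\sum_{\xi\in\mathbb Z^d}w_\xi e^{i\langle\xi,\zeta\rangle},\qquad w_\xi=\sum_j\overline{\hat a_j(\xi)}\,\hat b_j(\xi).$$
Since the weights lie in $[-1,1]$, the Cauchy–Schwarz inequality gives
$$\sum_\xi|w_\xi|\le\sum_j\|a_j\|_{L^2}\|b_j\|_{L^2}\le\sum_j\frac{|\operatorname{supp}a_j|+|\operatorname{supp}b_j|}{2n}=W,$$
where the supports are counted in $P$. In particular, $|k|\le W$.

The distance between the roundings of $\Theta$ and $\Theta+\zeta$ differs by at most $2\pi\sqrt d/q$ from
$$D(\zeta)=\Big(\sum_{l=1}^d(2-2\cos\zeta_l)\Big)^{1/2}\le|\zeta|.$$
Since $2+2\pi<9$ and $\frac12-\frac{2\pi}{32}>\frac9{32}$, we obtain
$$k(\zeta)=1\ \text{ if }|\zeta|\le2\sqrt d/q,\qquad k(\zeta)=0\ \text{ if }D(\zeta)\ge\sqrt d/2.\tag{5}$$

**Gaussian Averaging.** The function
$$F(z)=\sum_\xi w_\xi e^{-z|\xi|^2/2}$$
is holomorphic and bounded by $W$ on $\operatorname{Re}z>0$. For real $t>0$ it equals $\mathbb E\,k(\sqrt t\,g)$, where $g$ is a standard Gaussian vector. Put $\sigma=e^{-d/30}$.

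We have $|g|\le2\sqrt d$ except with probability $e^{-d/2}\le\sigma$. Hence (5) gives
$$|F(t)-1|\le(W+1)\sigma\qquad\text{for }0<t\le q^{-2}.$$
If $t\ge1$, then $D(\sqrt t\,g)^2$ is a sum of $d$ independent variables in $[0,4]$, each with mean greater than $0.78$. By Hoeffding's inequality, it is below $d/4$ with probability at most $e^{-(0.53)^2d/8}\le\sigma$. Hence
$$|F(t)|\le W\sigma\qquad\text{for }t\ge1.$$

Apply Lemma C.1 to $F-1$ with $a=q^{-2}$ and $t=1/q$. Apply it also to $z\mapsto F(1/z)$ with $a=1$ and $t=q$. Adding the two bounds gives
$$1\le|F(1/q)-1|+|F(1/q)|\le(2W+1)\sigma^{2/(\pi q)}\le(2W+1)e^{-d/(50q)}.$$
Since $d=\ln n/\ln q$, we conclude that $S=2nW\ge n^{1+1/(50q\ln q)}-n$. ∎
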